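\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}

\begin{document}

\title{Recovery of damaged networks when the cost function is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a damaged network is rebuilt, a node is cheaper to install if more of its neighbors are already in place.
The size of this discount is rarely known in advance.
We ask when one installation sequence is nearly optimal for several cost functions at once.
For the power laws $(1+r)^{-\alpha}$, where $r$ counts installed neighbors, we give a complete answer:
a set of exponents can be served by one sequence on every network, within constant factors, if and only if any two distinct exponents in it have product at most $1$.
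Otherwise the loss can be polynomial in the number of nodes $n$.
Over all decreasing convex costs, the worst-case loss is $\Theta(\sqrt n)$.
Turning to computation, we show that for every convex cost the integrality gap of the natural linear program is determined by complete graphs,
and that one linear-time rule achieves all these gaps simultaneously.
For $\alpha<1$ the approximation ratio of this rule is exactly $2^{-\alpha}/(1-\alpha)$.
\end{abstract}

\section{Introduction}
After a disaster, each restored part of an infrastructure network makes the adjacent parts easier to restore.
Gutfraind, Bradonji\'c and Novikoff \cite{GBN} modeled this effect by the Neighbor Aided Network Installation Problem (NANIP).
Nodes are installed one at a time, a node with $r$ installed neighbors costs $f(r)$, and the planner seeks the cheapest sequence.

A planner is likely to know the network much better than the function $f$.
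Two features of \cite{GBN} suggest that this may not matter.
The relaxation solved there has an optimal solution common to all decreasing convex $f$,
and the recommended greedy rule, which installs a node with the most installed neighbors, can be followed without knowing $f$.
This leads to our question: For which families of cost functions does every network have one sequence that is nearly optimal for the whole family?

The examples in \cite{GBN} use costs proportional to $1/(1+r)$, so it is natural to consider power laws with an uncertain exponent.
We find that the boundary is the hyperbola $\alpha\beta=1$ (Theorem~\ref{thm:main}).
For instance, one sequence always serves the exponent $2$ together with all exponents up to $1/2$.
On some networks no sequence serves both $2$ and $0.51$, or both $2$ and $2.01$.
These statements involve no complexity assumptions.
We also show that the greedy rule has an unbounded approximation ratio for every power law,
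while a rule that plans backwards from the last node has a sharp guarantee for all convex costs (Corollary~\ref{cor:gap} and Proposition~\ref{prop:tight}).

Simultaneous approximation has been studied in resource allocation \cite{GM} and in network design,
where one tree is within a constant factor of optimal for all concave costs \cite{GP}.
Closer to NANIP, a sequence is an acyclic orientation, and if acyclicity is dropped then one orientation minimizes every convex cost of the indegrees \cite{Egal,FM}.
The earlier results we know for NANIP itself treat one cost function at a time.
Gutfraind, Kun, Lelkes and Reyzin \cite{GKLR} proved that the decreasing convex case is NP-hard.
For costs that vanish beyond a threshold, they showed that the greedy rule can lose a factor $\Theta(n)$ and that complete graphs can have an infinite integrality gap.
Borsik and Madarasi \cite{BM} showed that the optimal sequences can depend on the convex cost.
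They gave constant-factor algorithms for classes of convex costs, including a $2^p$-approximation for $f(r)=r^p$ that also applies to multigraphs,
and they studied the backward rule for $f(r)=r^2$.
On simple graphs our analysis improves $2^p$ to $(2^p+1)/3$.

\section{Formulation and Basic Results}
Let $G=(V,E)$ be a simple graph with $n\ge2$ nodes and $m$ edges, connected unless stated otherwise, and let $d_v$ be the degree of $v$.
For a sequence (permutation) $\sigma$ of $V$, let $r_\sigma(v)$ be the number of neighbors of $v$ that precede it.
Every edge is counted at one endpoint, so $\sum_v r_\sigma(v)=m$.
For $f:\mathbb N_0\to[0,\infty)$ put
\[
C_G(\sigma,f)=\sum_{v\in V}f(r_\sigma(v)),\qquad \OPT(G,f)=\min_\sigma C_G(\sigma,f).
\]
We call $f$ \emph{convex} if $f(r-1)+f(r+1)\ge2f(r)$ for all $r\ge1$, and we use \emph{decreasing} in the weak sense.
We write $z_+=\max\{z,0\}$.

A family $\mathcal F$ of cost functions is \emph{compatible} if there are constants $K_f$, independent of the graph, such that every $G$ has a sequence $\sigma$ with
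\[
C_G(\sigma,f)\le K_f\,\OPT(G,f)\qquad\text{for all }f\in\mathcal F.
\]

For $\alpha>0$ let $f_\alpha(r)=(1+r)^{-\alpha}$.
We abbreviate $C_G(\sigma,f_\alpha)$ to $C_\alpha(\sigma)$, call it the \emph{$\alpha$-cost}, and write $\OPT_\alpha$ for its minimum.
Since $r_\sigma(v)\le d_v$,
\begin{equation}\label{eq:A}
\OPT_\alpha\ \ge\ A_\alpha:=\sum_{v\in V}(1+d_v)^{-\alpha}.
\end{equation}
In a uniformly random sequence $r_\sigma(v)$ is uniform on $\{0,\dots,d_v\}$, so for $\alpha<1$ the expected $\alpha$-cost is at most $A_\alpha/(1-\alpha)$.
The difficulty in compatibility therefore comes from exponents of at least $1$.

We first bound the loss of a planner who knows only that $f$ is decreasing and convex.
Proposition~\ref{prop:sqrt-lower} will show that the order of this bound is correct.

\begin{prop}\label{prop:sqrt-upper}
Every $G$ has a sequence $\sigma$ with $C_G(\sigma,f)\le\sqrt n\,\OPT(G,f)$ for all decreasing convex $f$.
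\end{prop}
\begin{proof}
On $\{0,\dots,n-1\}$, every such $f$ is a non-negative combination of the constant $1$ and the functions $u_j(r)=(1-r/j)_+$, $1\le j<n$.
It suffices to treat the $u_j$.
They satisfy $u_1\le u_2\le\dots\le1$ and $\OPT(G,u_j)\ge1$, and connectivity gives $\OPT(G,u_1)=1$.
Take the largest $j$ with $\OPT(G,u_j)\le\sqrt n$, and let $\sigma$ be optimal for $u_j$.
For $i\le j$ we have $C_G(\sigma,u_i)\le\sqrt n\le\sqrt n\,\OPT(G,u_i)$.
For $i>j$ we have $C_G(\sigma,u_i)\le n<\sqrt n\,\OPT(G,u_i)$.
\end{proof}

\section{Power-Law Cost Functions}
Our main result identifies the compatible families of power laws.

\begin{thm}\label{thm:main}
Let $S\subseteq(0,\infty)$. The family $\{f_\alpha:\alpha\in S\}$ is compatible if and only if $\alpha\beta\le1$ for all distinct $\alpha,\beta\in S$.
\end{thm}

The two directions follow from Theorems~\ref{thm:repair} and~\ref{thm:conflict}.

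\subsection{Compatible Exponents}
Any sequence designed for an exponent $\beta\ge1$ can be adapted, at almost no extra $\beta$-cost, to all the admissible smaller exponents.

\begin{thm}\label{thm:repair}
Let $\beta\ge1$, let $\epsilon>0$, and let $\tau$ be any sequence of $G$.
There is a sequence $\sigma$ such that $C_\beta(\sigma)\le(1+\epsilon)C_\beta(\tau)$ and
\[
C_\alpha(\sigma)\le\frac{8(1+1/\epsilon)}{1-\alpha}\,A_\alpha
\qquad\text{for all }\alpha\in(0,1)\text{ with }\alpha\beta\le1.
\]
\end{thm}

This gives the ``if'' part of Theorem~\ref{thm:main}.
A set $S$ satisfying the condition contains at most one exponent that is at least $1$.
Let $\beta$ be that exponent, or $\beta=1$ if there is none.
Then take $\tau$ optimal for $f_\beta$ and use (\ref{eq:A}).

The sequence $\sigma$ is produced by Algorithm~\ref{al:repair}.
Put $D_v=1+d_v$, and let $h_v$ be one plus the number of currently installed neighbors of $v$, so that $1\le h_v\le D_v$.
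Once $v$ is installed, $h_v$ is frozen at $1+r_\sigma(v)$.
For a scale $\kappa\ge1$, to be chosen later, define
\[
\pi(D,h)=\frac D\kappa\,\min\left\{\frac h\kappa,\Big(\frac h\kappa\Big)^{\beta}\right\}.
\]
The \emph{priority} of $v$ is $\pi_v=\pi(D_v,h_v)$.
It is high when $v$ is cheap to install or has many neighbors.

\begin{algorithm}[ht]
\caption{Adapting a sequence $\tau$ at scale $\kappa$}\label{al:repair}
\begin{algorithmic}
\WHILE{some node is uninstalled}
\IF{some uninstalled node has priority at least $1$}
\STATE install an uninstalled node of maximum priority (a \emph{priority step})
\ELSE
\STATE install the first uninstalled node of $\tau$ (a \emph{copy step})
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Let $P$ be the set of nodes installed in priority steps. We control their cost through the sums
\[
J_\theta(\kappa)=\sum_{w\in V}\sum_{h=1}^{D_w}\min\{1,\pi(D_w,h)^{-\theta}\},
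\]
which depend on the graph only through its degrees.

\begin{lem}\label{lem:charge}
For every $\theta>0$ we have $\sum_{v\in P}D_v\,\pi_v^{-\theta}\le2J_\theta(\kappa)$.
\end{lem}
\begin{proof}
Index the terms of $J_\theta(\kappa)$ by the pairs $(w,h)$.
Just before $v\in P$ is installed, it has $D_v-h_v$ uninstalled neighbors.
Assign to $v$ the pair $(w,h_w)$ for each such neighbor $w$, with the current value of $h_w$.
Also assign to $v$ its own pairs $(v,1),\dots,(v,h_v)$.

Each of these $D_v$ pairs $(w,h)$ has $\pi(D_w,h)\le\pi_v$, by the choice of $v$ and because $\pi$ increases in $h$.
As $\pi_v\ge1$, each corresponding term is at least $\pi_v^{-\theta}$.
A pair $(w,h)$ is assigned at most once to $w$.
It is assigned at most once to a neighbor of $w$, since $h_w$ increases immediately afterwards.
\end{proof}

The hypothesis $\alpha\beta\le1$ enters only in the next estimate.

\begin{lem}\label{lem:integral}
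Let $0<\alpha<1$, $\alpha\beta\le1$ and $\theta=(1+\alpha)/2$. Then
\[
J_1(\kappa)\le J_\theta(\kappa)\le\frac{4\kappa^{1+\alpha}}{1-\alpha}\,A_\alpha.
\]
\end{lem}
\begin{proof}
The first inequality holds termwise because $\theta<1$.
For the second, fix $w$ and put $x=D_w/\kappa$.
The terms belonging to $w$ decrease in $h$, so their sum is at most
\[
\kappa\int_0^x\min\left\{1,\big(x\min\{s,s^\beta\}\big)^{-\theta}\right\}ds.
\]
For $s\le1$ we have $\min\{s,s^\beta\}=s^\beta\ge s^{1/\alpha}$, and for $s\ge1$ the minimum is $s$.
Since $\alpha<\theta<1$, the integral is at most
\[
\int_0^\infty\min\{1,(x^\alpha s)^{-\theta/\alpha}\}\,ds+\int_0^x(xs)^{-\theta}\,ds
=\frac{\theta\,x^{-\alpha}}{\theta-\alpha}+\frac{x^{1-2\theta}}{1-\theta}
=\frac{3+\alpha}{1-\alpha}\,x^{-\alpha}.
\]
Multiply by $\kappa$ and sum over $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
Put $B=C_\beta(\tau)$ and $W(\kappa)=2\kappa^{-1-\beta}J_1(\kappa)$.
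The function $W$ is continuous, and it tends to $0$ as $\kappa\to\infty$ because $J_1\le2m+n$.
Let $\kappa$ be the least number in $[1,\infty)$ with $W(\kappa)\le\epsilon B$.
Then either $\kappa=1$ or $W(\kappa)=\epsilon B$.
Let $\sigma$ be the output of Algorithm~\ref{al:repair} at this scale. It does not depend on $\alpha$.

We first bound the $\beta$-cost.
When $v$ is installed in a copy step, all its predecessors in $\tau$ are installed, so $h_v\ge1+r_\tau(v)$. Hence
\begin{equation}\label{eq:copy}
\sum_{v\notin P}h_v^{-\beta}\le B.
\end{equation}
Since $\pi_v\le D_vh_v^\beta/\kappa^{1+\beta}$, Lemma~\ref{lem:charge} with $\theta=1$ gives
\[
\sum_{v\in P}h_v^{-\beta}\le\kappa^{-1-\beta}\sum_{v\in P}D_v\pi_v^{-1}\le W(\kappa)\le\epsilon B.
\]
Thus $C_\beta(\sigma)\le(1+\epsilon)B$.

Now fix $\alpha<1$ with $\alpha\beta\le1$, and let $\theta=(1+\alpha)/2$.
From $\pi_v\le D_vh_v/\kappa^2$ and $D_v\ge h_v$ we get
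\[
D_v\pi_v^{-\theta}\ge\kappa^{1+\alpha}D_v^{1-\theta}h_v^{-\theta}\ge\kappa^{1+\alpha}h_v^{-\alpha}.
\]
Lemmas~\ref{lem:charge} and~\ref{lem:integral} then give $\sum_{v\in P}h_v^{-\alpha}\le8A_\alpha/(1-\alpha)$.

A node with $h_v\ge\kappa$ also has $D_v\ge\kappa$, and so has priority at least $1$.
Every copy step therefore has $h_v<\kappa$.
If $\kappa=1$ there are no copy steps.
Otherwise $B=W(\kappa)/\epsilon$, and (\ref{eq:copy}) and Lemma~\ref{lem:integral} give
\[
\sum_{v\notin P}h_v^{-\alpha}\le\kappa^{\beta-\alpha}B
=\frac2\epsilon\,\kappa^{-1-\alpha}J_1(\kappa)\le\frac{8A_\alpha}{\epsilon(1-\alpha)}.
\]
Adding the two bounds completes the proof.
\end{proof}

\subsection{Incompatible Exponents}
For the converse we use networks in which a large clique lies at the end of a long corridor.
Under a steep cost it pays to reach the clique through the corridor, so that the first nodes of the clique receive aid.
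Under a milder cost it pays to build the clique unaided and use it to aid the corridor.

The graph $G(k,L,d,q)$ consists of an independent set $X_0$ of $k$ nodes, called the \emph{hub}, and $q$ disjoint \emph{branches}. Each branch is built as follows.
\begin{itemize}
\item It has independent \emph{layers} $X_1,\dots,X_L$ of $k$ nodes each, and a clique $Q$ of $k+Lkd$ nodes. A set of $k$ nodes of $Q$ is designated $X_{L+1}$.
\item For $0\le i\le L$, every node of $X_i$ is joined to every node of $X_{i+1}$.
\item Every node of $X_1\cup\dots\cup X_L$ is joined to $d$ nodes of $Q\setminus X_{L+1}$, and each node of $Q\setminus X_{L+1}$ is used exactly once.
\end{itemize}
We will use two sequences, both starting with the hub and then treating the branches in turn.
The \emph{outward} sequence installs $X_1,\dots,X_{L+1}$ and then the rest of $Q$. In it every node outside the hub has $r\ge k$.
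The \emph{inward} sequence installs $Q$ and then $X_L,\dots,X_1$. In it every node of $X_1\cup\dots\cup X_L$ has $r\ge k+d$.
In any sequence, the $i$th node of $Q$ has $r\ge i-1$.

Given an arbitrary sequence and a branch, call a node of $X_1\cup\dots\cup X_L$ \emph{early} if it precedes all nodes of $Q$.
Let $y_i$ be the number of early nodes in $X_i$, for $1\le i\le L$.
Every neighbor that precedes an early node is itself early or lies in the hub.

\begin{lem}\label{lem:cut}
If some $y_i$ is zero, then the branch contains a node with $r\le1$.
\end{lem}
\begin{proof}
Let $z$ be the first installed node of $X_{i+1}\cup\dots\cup X_L\cup Q$.
A node of $X_i$ preceding $z$ would be early, so there is none.
Thus all earlier neighbors of $z$ lie in $X_1\cup\dots\cup X_{i-1}$, where $z$ has at most one neighbor.
\end{proof}

\begin{thm}\label{thm:conflict}
Let $0<\alpha<\beta$ and $\alpha\beta>1$. There are $\eta>0$ and arbitrarily large connected graphs on which every sequence $\sigma$ satisfies
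\[
\max\left\{\frac{C_\alpha(\sigma)}{\OPT_\alpha},\frac{C_\beta(\sigma)}{\OPT_\beta}\right\}\ge n^\eta.
\]
\end{thm}
\begin{proof}
Note that $\beta>1$. Choose $0<\delta<\min\{1,1/(\beta-1)\}$ so small that
\begin{equation}\label{eq:delta}
(\beta+1+2\delta/\alpha)(1-\alpha)_+<\beta-\alpha-(\beta+1)\delta.
\end{equation}
This is possible, because at $\delta=0$ the inequality reads $\alpha\beta>1$ when $\alpha<1$, and $\beta>\alpha$ when $\alpha\ge1$.
For large $k$ take $G(k,L,d,q)$ with
\[
j=k^{1-\delta},\qquad L=\lceil j^{\beta-1}\rceil,\qquad d=\lceil k^{1+2\delta/\alpha}\rceil,\qquad q=k^2,
\]
and put $T=Lk^{1-\alpha}$. Implied constants depend only on $\alpha$, $\beta$ and $\delta$.

The outward sequence gives
\begin{equation}\label{eq:optb}
\OPT_\beta\le k+q\Big((L+1)k^{1-\beta}+\sum_{i>k}i^{-\beta}\Big)=O\big(qk^{-\delta(\beta-1)}\big).
\end{equation}
In the inward sequence, the $\alpha$-cost of the layers of one branch is at most
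$Lkd^{-\alpha}\le Tk^{-2\delta}=\Theta(k^{\beta-\alpha-(\beta+1)\delta})$.
The $\alpha$-cost of its clique is $O(|Q|^{(1-\alpha)_+}\log|Q|)$, where $|Q|=O(k^{\beta+1+2\delta/\alpha})$.
By (\ref{eq:delta}) this is $o(Tk^{-2\delta})$. The hub costs $k\le q$, so
\begin{equation}\label{eq:opta}
\OPT_\alpha=O\big(qTk^{-2\delta}\big).
\end{equation}

We claim that in any sequence, each branch has $\beta$-cost $\Omega(1/\log k)$ or $\alpha$-cost $\Omega(Tk^{-\delta}/\log k)$.
If some $y_i$ is zero, the $\beta$-cost is at least $2^{-\beta}$ by Lemma~\ref{lem:cut}.
So assume $1\le y_i\le k$ for all $i$.

Let $b=\lfloor\log_2k\rfloor+1$, and take $N=\lfloor L/(2b+1)\rfloor$ disjoint windows of $2b+1$ consecutive indices in $\{1,\dots,L\}$.
In a window with center $c$, select an index $i$ maximizing $y_i2^{-|i-c|}$.
This quantity is at least $1$ at the center and less than $1$ at both ends.
Hence $i$ is interior to the window, and $y_{i-1},y_{i+1}\le2y_i$.
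Every early node of $X_i$ then has
\[
1+r\le1+y_{i-1}+y_{i+1}\le\min\{5y_i,3k\}.
\]
So a selected layer has $\beta$-cost at least $5^{-\beta}y_i^{1-\beta}$ and $\alpha$-cost at least $y_i(3k)^{-\alpha}$.

If at least half of the selected layers have $y_i\le j$, the branch has $\beta$-cost at least $\frac N2\,5^{-\beta}j^{1-\beta}=\Omega(1/\log k)$.
Otherwise it has $\alpha$-cost at least $\frac N2\,j(3k)^{-\alpha}=\Omega(Tk^{-\delta}/\log k)$. This proves the claim.

One of the two alternatives holds in at least $q/2$ branches. Comparing with (\ref{eq:optb}) and (\ref{eq:opta}), we obtain
\[
\frac{C_\beta(\sigma)}{\OPT_\beta}=\Omega\Big(\frac{k^{\delta(\beta-1)}}{\log k}\Big)
\qquad\text{or}\qquad
\frac{C_\alpha(\sigma)}{\OPT_\alpha}=\Omega\Big(\frac{k^{\delta}}{\log k}\Big).
\]
Since $n$ is bounded by a polynomial in $k$, the theorem follows.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.
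Randomization does not remove the conflict.
The two ratios always sum to at least $n^\eta$, so under any distribution on sequences one of them has expectation at least $n^\eta/2$.

The same graphs show that Proposition~\ref{prop:sqrt-upper} is tight up to a constant, even for two fixed cost functions.

\begin{prop}\label{prop:sqrt-lower}
On $G=G(2,L,1,L)$, every sequence $\sigma$ has $C_G(\sigma,f)=\Omega(\sqrt n)\,\OPT(G,f)$ for $f=u_2$ or for $f=u_3$.
\end{prop}
\begin{proof}
Here $n=\Theta(L^2)$. The outward sequence gives $\OPT(G,u_2)\le2$, and the inward sequence gives $\OPT(G,u_3)\le2+2L$.
A branch with some $y_i=0$ costs at least $1/2$ under $u_2$, by Lemma~\ref{lem:cut}.
In any other branch, counting edges shows that the values of $r$ at the early nodes sum to at most
\[
2y_1+\sum_{i=2}^{L}y_{i-1}y_i\le2\sum_{i=1}^Ly_i.
\]
As $u_3(r)\ge1-r/3$, such a branch costs at least $\frac13\sum_iy_i\ge L/3$ under $u_3$.
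At least $L/2$ branches are of the same kind, so $C_G(\sigma,u_2)\ge L/4$ or $C_G(\sigma,u_3)\ge L^2/6$.
\end{proof}

\section{Computation}
Algorithm~\ref{al:repair} needs a good sequence $\tau$ as input. We now turn to rules that read only the graph.

\subsection{The Greedy Rule}
The rule of \cite{GBN} starts at a random node and repeatedly installs a node with the most installed neighbors, breaking ties arbitrarily.
The following example uses a device from \cite{GKLR}: two copies of a graph are joined so that the starting node does not matter.

\begin{prop}
For every $\alpha>0$, the approximation ratio of the greedy rule for $f_\alpha$ is unbounded.
\end{prop}
\begin{proof}
Take a path on $\ell$ nodes and a clique on $\ell d$ nodes, and join each path node to its own $d$ clique nodes.
Connect two copies of this graph by an edge between ends of their paths.
From any start, ties can be broken so that the rule finishes the starting copy and then installs the whole of the other path, each node with $r=1$.
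This costs at least $2^{-\alpha}\ell$.
Installing both cliques first costs at most $2\ell d^{-\alpha}+o(\ell)$ in total, as $\ell\to\infty$ with $d$ fixed.
Since $d$ is arbitrary, the ratio is unbounded.
\end{proof}

\subsection{A Linear-Time Rule}
A sequence $(v_1,\dots,v_n)$ is \emph{smallest-last} if each $v_t$ has minimum degree in the subgraph induced by $v_1,\dots,v_t$.
One can be found in $O(n+m)$ time by repeatedly deleting a node of minimum degree and then reversing the order \cite{MB}.

We compare such sequences with a relaxation.
Divide each edge into two non-negative shares with sum $1$, one for each endpoint, and let the \emph{load} $x_v$ be the total share of $v$.
Extend functions on $\mathbb N_0$ by linear interpolation, and put
\[
\LP(G,f)=\min_x\sum_{v\in V}f(x_v)\le\OPT(G,f),
\]
where $x$ ranges over all load vectors.
This is the linear relaxation of the integer program in \cite{GBN}, as one sees by setting all its assignment variables to $1/n$.
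Comparing minimum-degree deletion with edge shares goes back to Charikar's analysis for densest subgraphs \cite{Cha}, which concerns the largest load.
Here we need the whole load vector.

Let $F(c)=\frac1{c+1}\sum_{r=0}^cf(r)$, the cost per node of the complete graph $K_{c+1}$.
The correspondence between $f$ and $F$ is linear and invertible:
\begin{equation}\label{eq:inverse}
f(0)=F(0),\qquad f(r)=F(r)+r\big(F(r)-F(r-1)\big)\quad(r\ge1).
\end{equation}
It is classical that $F$ is convex whenever $f$ is.
To see this, let $U$ be uniform on $[0,1]$, and let $B_c$ count the heads in $c$ tosses of a coin with bias $U$.
Then $B_c$ is uniform on $\{0,\dots,c\}$, so $F(c)=\mathbb Ef(B_c)$ and
\[
F(c+2)-2F(c+1)+F(c)=\mathbb E\Big[U^2\big(f(B_c+2)-2f(B_c+1)+f(B_c)\big)\Big]\ge0.
\]

In the next two statements $f$ may be any real function for which $F$ is convex, and graphs may be disconnected.
The first uses a potential argument familiar from the Caro--Wei bound on independent sets (see \cite{Gri}).

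\begin{lem}\label{lem:degree}
If $F$ is convex and $\sigma$ is smallest-last, then $C_G(\sigma,f)\le\sum_vF(d_v)$.
\end{lem}
\begin{proof}
Let $u$ be the last node, and let $d=d_u$ be the minimum degree. Deleting $u$ reduces the right side by
\[
F(d)+\sum_{w:\,uw\in E}\big(F(d_w)-F(d_w-1)\big).
\]
By convexity and (\ref{eq:inverse}) this is at least $f(d)$, the cost of $u$. Now apply induction to $G-u$.
\end{proof}

Applying the lemma to suitable prefixes lets us replace the degrees by any doubled load vector.

\begin{thm}\label{thm:loads}
If $F$ is convex and $\sigma$ is smallest-last, then every load vector $x$ satisfies
\[
C_G(\sigma,f)\le\sum_{v\in V}F(2x_v).
\]
\end{thm}
\begin{proof}
By (\ref{eq:inverse}), both sides are linear in $F$.
On $[0,2n]$, a convex $F$ is an affine function plus a non-negative combination of the functions $(c-j)_+$ with integers $j\ge1$.
It suffices to treat these two kinds of function.

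If $F(c)=a+bc$, then $f(r)=a+2br$, and both sides equal $an+2bm$.

If $F(c)=(c-j)_+$, then $f(r)=0$ for $r\le j$.
When no node has $r_\sigma(v)>j$, the left side is zero.
Otherwise let $v_t$ be the last such node, and let $H$ be the subgraph induced by $v_1,\dots,v_t$.
Later nodes cost nothing, the prefix is smallest-last for $H$, and $H$ has minimum degree $r_\sigma(v_t)>j$.
Lemma~\ref{lem:degree}, applied to $H$, gives
\[
C_G(\sigma,f)\le2|E(H)|-jt\le\sum_{v\in V(H)}(2x_v-j)\le\sum_{v\in V}(2x_v-j)_+.
\]
The middle inequality holds because both shares of every edge of $H$ belong to nodes of $H$.
\end{proof}

\begin{cor}\label{cor:gap}
Let $f\ge0$ be convex, with $f(r)>0$ for $r\ge1$. For an integer $M\ge1$ put
\[
\gamma_M(f)=\max_{c\in\{1,\dots,M\}}\frac{F(c)}{f(c/2)}.
\]
If every subgraph of $G$ has average degree at most $M$, then every smallest-last $\sigma$ satisfies
\[
C_G(\sigma,f)\le\gamma_M(f)\,\LP(G,f)\le\gamma_M(f)\,\OPT(G,f).
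\]
The largest value of $\OPT(G,f)/\LP(G,f)$ over these graphs is exactly $\gamma_M(f)$, and a complete graph attains it.
\end{cor}
\begin{proof}
Among the optimal load vectors choose $x$ minimizing $\sum_vx_v^2$, and let $R$ be the set of nodes of maximum load.
Suppose a node of $R$ had a positive share of an edge leaving $R$.
Moving a small part of that share to the other endpoint would decrease $\sum_vx_v^2$ without increasing $\sum_vf(x_v)$, which is impossible.
So the loads on $R$ sum to the number of edges inside $R$, and $2x_v\le M$ for all $v$.

Both $F(c)$ and $f(c/2)$ are linear in $c$ between consecutive integers, and they agree at $c=0$ and $c=1$.
Hence $F(c)\le\gamma_M(f)f(c/2)$ on all of $[0,M]$, and Theorem~\ref{thm:loads} gives the upper bound.
On $K_{c+1}$ every sequence costs $(c+1)F(c)$, while $\LP=(c+1)f(c/2)$ by Jensen's inequality and equal shares.
\end{proof}

The constant is easy to estimate for the usual costs. Write $H_i=1+\frac12+\dots+\frac1i$.

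\begin{cor}\label{cor:values}
With $M$ as above, every smallest-last sequence has, simultaneously, approximation ratio at most
\begin{itemize}
\item[(i)] $2^{-\alpha}/(1-\alpha)$ for each $f_\alpha$ with $0<\alpha<1$;
\item[(ii)] $(1+H_{M+1})/2$ for $f_1$;
\item[(iii)] $(2^p+1)/3$ for each $f(r)=r^p$ with $p\ge1$.
\end{itemize}
\end{cor}
\begin{proof}
Linear interpolation lies above a convex function, so $f_\alpha(c/2)\ge(1+c/2)^{-\alpha}$, and in (iii) $f(c/2)\ge(c/2)^p$.

(i) By convexity, $F(c)$ is at most the mean of $t^{-\alpha}$ over $[\frac12,c+\frac32]$.
This is at most its mean over the larger concentric interval $[0,c+2]$, which is $(c+2)^{-\alpha}/(1-\alpha)$.

(ii) We have $F(c)/f_1(c/2)\le\frac{c+2}{2(c+1)}H_{c+1}\le(1+H_{c+1})/2$.

(iii) The ratio is $1$ for $c=1$. For $c\ge2$ put $Y=2B_c/c$, which is symmetric about $1$.
The mean of $(Y-1)_+$ is $\frac{c+2}{4(c+1)}$ for even $c$ and $\frac{c+1}{4c}$ for odd $c$, so it is at most $1/3$.
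On $[0,2]$ we have $y^p\le1+(2^p-1)(y-1)_+-(1-y)_+$.
Therefore $F(c)/f(c/2)\le\mathbb EY^p\le1+(2^p-2)/3$.
\end{proof}

For example, on planar networks we may take $M=6$.
For the cost $1/(1+r)$ used in \cite{GBN}, evaluating the six ratios gives the guarantee $\gamma_6(f_1)=363/245<1.49$.

On complete graphs all sequences are optimal, so one might hope that the rule does better against $\OPT$ than against $\LP$.
For the costs in (i) and (ii), it does not.

\begin{prop}\label{prop:tight}
For $0<\alpha<1$, the supremum of $C_\alpha(\sigma)/\OPT_\alpha$ over connected graphs and smallest-last sequences is exactly $2^{-\alpha}/(1-\alpha)$.
For $\alpha=1$ and maximum degree at most $M$, it is $(\frac12+o(1))\ln M$.
\end{prop}
\begin{proof}
The upper bounds are in Corollary~\ref{cor:values}.
For the lower bounds let $a\ge1$, $s=2a+1$ and $t\ge3$.
On $\mathbb Z_{st}$, join two nodes when their cyclic distance is at most $a$.
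The residue classes $S_0,\dots,S_{s-1}$ modulo $s$ are independent, and every node has exactly one neighbor in each class other than its own.

List each class beginning with its unique node within distance $a$ of $0$ and ending with a node at distance more than $2a$ from $0$.
Let $\sigma$ be the concatenation of these lists, in the order $S_0,\dots,S_{s-1}$.
Consecutive nodes of $\sigma$ are non-adjacent, and we form $G$ by adding a new edge between each consecutive pair.
Its maximum degree is $2a+2$.

Consider a prefix of $\sigma$ ending at a node $v\in S_i$, $v\ne0$.
Within this prefix, $v$ and $0$ each have $i$ old edges and one new edge.
Every other node has at least $i-1$ old edges and two new edges.
So $\sigma$ is smallest-last, $r_\sigma(v)=i+1$, and $C_\alpha(\sigma)\ge t\sum_{i=1}^sf_\alpha(i)$.

The sequence $0,1,\dots,st-1$ costs at most $a+st\,f_\alpha(a)$.
Letting $t\to\infty$, the supremum is at least
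\[
\frac{1}{s\,f_\alpha(a)}\sum_{i=1}^sf_\alpha(i).
\]
As $a\to\infty$, this tends to $2^{-\alpha}/(1-\alpha)$ for $\alpha<1$, and it equals $(\frac12+o(1))\ln a$ for $\alpha=1$.
\end{proof}

\section{Conclusion}
We have studied how much a planner must know about the cost of neighbor aid.
Two distinct power laws can always be served by a common sequence exactly when their exponents satisfy $\alpha\beta\le1$,
and knowing only that the cost is decreasing and convex loses a factor $\Theta(\sqrt n)$ in the worst case.
We have not determined the best exponent $\eta$ in Theorem~\ref{thm:conflict}, and Theorem~\ref{thm:repair} does not say how to find a good sequence for an exponent $\beta>1$.
For exponents below $1$, a constant factor is guaranteed by a rule that needs no knowledge of the cost:
plan backwards, and leave for last a node with the fewest neighbors among those not yet scheduled.

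\begin{thebibliography}{10}

\bibitem{Egal}
G.~Borradaile, J.~Iglesias, T.~Migler, A.~Ochoa, G.~Wilfong, and L.~Zhang.
Egalitarian graph orientations.
{\em Journal of Graph Algorithms and Applications}, 21(4):687--708, 2017.

\bibitem{BM}
N.~A. Borsik and P.~Madarasi.
Separable convex optimization over indegree polytopes.
arXiv:2509.06182.

\bibitem{Cha}
M.~Charikar.
Greedy approximation algorithms for finding dense components in a graph.
In {\em APPROX 2000}, volume 1913 of {\em LNCS}, pages 84--95. Springer, 2000.

\bibitem{FM}
A.~Frank and K.~Murota.
Decreasing minimization on M-convex sets: background and structures.
{\em Mathematical Programming}, 195:977--1025, 2022.

\bibitem{GM}
A.~Goel and A.~Meyerson.
Simultaneous optimization via approximate majorization for concave profits or convex costs.
{\em Algorithmica}, 44:301--323, 2006.

\bibitem{GP}
A.~Goel and I.~Post.
One tree suffices: a simultaneous $O(1)$-approximation for single-sink buy-at-bulk.
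{\em Theory of Computing}, 8:351--368, 2012.

\bibitem{Gri}
J.~R. Griggs.
Lower bounds on the independence number in terms of the degrees.
{\em Journal of Combinatorial Theory, Series B}, 34:22--39, 1983.

\bibitem{GBN}
A.~Gutfraind, M.~Bradonji\'c, and T.~Novikoff.
Optimal recovery of damaged infrastructure networks.
arXiv:1207.2799, 2012.

\bibitem{GKLR}
A.~Gutfraind, J.~Kun, \'A.~D. Lelkes, and L.~Reyzin.
Network installation and recovery: approximation lower bounds and faster exact formulations.
arXiv:1411.3640, 2014.

\bibitem{MB}
D.~W. Matula and L.~L. Beck.
Smallest-last ordering and clustering and graph coloring algorithms.
{\em Journal of the ACM}, 30(3):417--427, 1983.

\end{thebibliography}

\end{document}
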